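# Truly Unlimited Sampling of Fields with Curved, Non-Resonant Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-reset analog-to-digital converter (ADC) records its input modulo a fixed threshold. From exact samples, bandlimited signals of any amplitude can be recovered at a fixed sampling rate. With noise or quantization this is no longer possible, and the sampling rate or the precision must grow with the amplitude. We show that there are wave fields for which neither has to grow. We consider bounded fields whose compact spectrum lies on an analytic hypersurface containing no line, such as solutions of the Helmholtz equation, sampled without aliasing on a cubic lattice. We prove that one positive noise level is tolerated at every amplitude if and only if the spectrum contains no non-zero frequency that is rational with respect to the lattice. Recovery is up to an additive constant, and on sufficiently fine lattices of this kind three bits per sample suffice. If such a frequency is present, every bounded memoryless converter fails. Under a Diophantine condition, an aperture quasi-polynomial in the amplitude is enough. For ordinary bandlimited signals at a fixed noise level, the same method shows that logarithmic oversampling suffices, provided that tones synchronous with the clock are excluded or a second, incommensurate clock is added.

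## I. Introduction

Sampling theorems describe how densely a signal must be measured. A physical converter imposes two further limits: its range is finite, and so is its precision. Bhandari, Krahmer and Raskar [1] showed how to overcome the first limit by folding every sample into $[-\lambda,\lambda)$. If the input is bandlimited to $[-\pi,\pi]$ and the sampling period is at most $1/(2\pi e)$, the folded samples determine it up to an additive constant, however large it is. Only the decoder depends on the amplitude, and for this reason they call the converter *truly unlimited*. For finite-energy signals, any rate above Nyquist was later shown to suffice [2], [3]. Here we ask when a converter remains truly unlimited once the second limit is taken into account.

### A. Unlimited Sampling and the Precision Bottleneck

Let $\beta$ bound the amplitude, $\eta$ the noise and $\Omega$ the bandwidth, and let $T$ be the sampling period. Finite differences of order $N$ amplify noise by $2^N$. The analysis of [2], sharpened by Yan et al. [4], guarantees recovery when $(\Omega T)^N\beta+2^N\eta<\lambda$. At a fixed noise level, this asks for oversampling by a power of $\beta/\lambda$. The prediction-based decoder of Ordentlich et al. [5] is close to optimal for Gaussian inputs once initialized, but its bit rate also grows with the dynamic range.

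Some such growth is unavoidable. Romero and Shafkulovska [6] proved that unfolding on the Paley–Wiener space is unstable on every uniform grid, and that above the Nyquist rate an energy bound restores stability. Thus a fixed converter of finite precision is not unlimited for bandlimited signals.

### B. A Solution via Curvature and Irrationality

Modulo converters have also been proposed for sensor arrays [7], and wrapped phase measurements are modulo samples by nature. In these settings the measured quantity often obeys a wave equation, so its spectrum lies on a hypersurface. The samples of a large wave still fold arbitrarily often between neighboring sensors, and there need not be any unfolded region from which to start. Nevertheless, the bottleneck can disappear entirely.

Our contributions are threefold.

1. For bounded fields with a *curved* spectrum (defined in Section II) and an alias-free cubic lattice, we determine exactly when a fixed noise level is tolerated at all amplitudes. The only obstruction is a non-zero rational frequency, and it defeats every bounded memoryless converter. In its absence, any $\eta<\lambda/4$ is tolerated once the lattice is fine enough (Theorem 1).
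2. Under a Diophantine condition, we bound the required aperture and give a recovery procedure (Theorem 2). As in [1], the amplitude affects how many samples the decoder reads, but not their spacing or precision.
3. For bandlimited signals on the line and fixed $\eta<\lambda/4$, we show that at logarithmic oversampling every unfolding error is periodic. A mild assumption on the signal, or a second incommensurate clock, then removes it (Theorem 3).

Several ingredients have precedents. Unfolding by prediction is due to [3], [5]. The principle that a predictable, finite-valued sequence is periodic goes back to Szegő [8]; see [9], [10] for stationary processes and fields. Those results concern exactly discrete values, whereas ours are discrete only up to noise. The passage from half-spaces to periodicity in several dimensions is an argument of Boyle and Lind [11]. The estimate behind Theorem 3 is a counterpart of Güntürk's exponentially accurate noise-shaping filters [12]. Our new step is a prediction bound that is uniform in both direction and amplitude, combined with an arithmetic condition that rules out the resulting periodic errors.

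## II. Wave Fields and Noisy Modulo Samples

Let $K=-K\subset\mathbb R^d$ be compact and non-empty, and put $\Omega=\max_{\xi\in K}|\xi|$. We write $\mathcal B_K$ for the space of bounded, continuous, real functions whose distributional Fourier transform is supported in $K$. No decay is assumed. Such functions are entire and satisfy Bernstein's inequality $\|\nabla g\|_\infty\le\Omega\|g\|_\infty$. Every bounded sequence in $\mathcal B_K$ therefore has a subsequence converging locally uniformly to an element of $\mathcal B_K$.

For $d\ge2$, we call $K$ **curved** if it lies in the zero set of an entire function $P$ that does not vanish identically on any line in $\mathbb R^d$. Examples are the symmetric compact subsets of

- the sphere $|\xi|=\Omega$ (Helmholtz equation),
- the surface $\xi_d^2=|\xi'|^4$ (Schrödinger and plate equations),
- the surface $\xi_d^2=|\xi'|^2+\mu^2$ with $\mu>0$ (Klein–Gordon equation),

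where $\xi=(\xi',\xi_d)$. Finite unions of curved sets are curved. A truncated light cone is not.

We sample on $\Lambda=T\mathbb Z^d$ and write $\Lambda_R=\{k\in\Lambda:|k|\le R\}$. The spacing $T$ is **alias-free** if $K\subset(-\pi/T,\pi/T)^d$. In that case, interpolation with a rapidly decaying kernel gives a constant $C_0=C_0(K,T)$ with
$$\|u\|_\infty\le C_0\sup_{k\in\Lambda}|u(k)|,\qquad u\in\mathcal B_{K\cup\{0\}}.\tag{1}$$

Let $\mathscr M_\lambda$ denote reduction modulo $2\lambda$ into $[-\lambda,\lambda)$. The data are
$$y_k=\mathscr M_\lambda\big(g(k)+\nu_k\big),\qquad |\nu_k|\le\eta,\quad k\in\Lambda,\tag{2}$$
where the noise $\nu_k$ is otherwise arbitrary. Noise added after folding is covered by folding once more. In particular, a uniform $B$-bit quantizer corresponds to $\eta=2^{-B}\lambda$.

A function $\tilde g\in\mathcal B_K$ is **consistent** with the data if there are integers $\tilde c_k$, its *reset counts*, with $|y_k+2\lambda\tilde c_k-\tilde g(k)|\le\eta$. The true field $g$ is consistent, with counts $c_k$. Setting
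$$f=\frac{\tilde g-g}{2\lambda},\qquad q(k)=\tilde c_k-c_k,\qquad\varepsilon=\frac\eta\lambda,$$
we obtain
$$|f(k)-q(k)|\le\varepsilon,\qquad q(k)\in\mathbb Z.\tag{3}$$
For $\varepsilon<1/2$, we call any $f\in\mathcal B_K$ satisfying (3) an **$\varepsilon$-ambiguity** with **label** $q$. Unfolding succeeds when the label is constant. In that case, if $q\equiv m$, then (1) gives
$$\tilde c_k=c_k+m\ \text{ for all }k,\qquad\|\tilde g-g-2\lambda m\|_\infty\le2C_0\eta.\tag{4}$$

There is one simple obstruction. We call $T$ **resonant** if $K$ contains a non-zero point of $\frac{2\pi}T\mathbb Q^d$.

**Proposition 1 (Resonance).** *Let $T$ be alias-free and resonant, let $\Phi:\mathbb R\to\mathbb R$ be any bounded function, and let $\eta>0$. There are $g,\tilde g\in\mathcal B_K$ with $|\Phi(g(k))-\Phi(\tilde g(k))|\le\eta$ on $\Lambda$ for which the oscillation of $g-\tilde g$ on $\Lambda$ is arbitrarily large.*

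The propositions and lemmas are proved in the appendix. If $K$ has an interior point, as in [1], then every $T$ is resonant. A curved $K$, on the other hand, meets each rational line through the origin in a finite set, so only countably many $T$ are resonant.

## III. A Necessary and Sufficient Condition and a Sampling Theorem

We answer three questions.

- **Q1:** For curved spectra, is resonance the only obstruction?
- **Q2:** Can the samples be unfolded from a finite aperture?
- **Q3:** What remains true for ordinary bandlimited signals?

### A. A Condition for Truly Unlimited Sampling

Our strategy has three steps. We first predict a field from its samples on a half-space, with a noise gain independent of its amplitude. This forces the label of every ambiguity to be periodic. We then average over the periods, which leaves only rational frequencies.

The first step needs a one-sided substitute for Bernstein's inequality. For a unit vector $v$, put
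$$w(x)=e^{-\sqrt{|x|}},\qquad\|g\|_v=\sup_{x\cdot v\le0}w(x)|g(x)|,\qquad h_K(x)=\max_{\xi\in K}x\cdot\xi.$$

**Lemma 1.** *Let $K$ be curved. For each $\delta>0$ there is $C_\delta$ such that, for all $g\in\mathcal B_K$, all unit vectors $v$ and all $z\in\mathbb C^d$,*
$$|g(z)|\le C_\delta\,e^{h_K(\operatorname{Im}z)+\delta|z|}\,\|g\|_v.$$

The amplitude $\|g\|_\infty$ does not appear on the right. This remains so when only the samples are used.

**Lemma 2.** *Let $K$ be curved and $T$ alias-free. There is $G=G(K,T)\ge1$ such that, for all $g\in\mathcal B_K$ and all unit vectors $v$,*
$$|g(0)|\le G\,\sup\{w(k)|g(k)|:\ k\in\Lambda,\ k\cdot v\le-T\}.\tag{5}$$
*Moreover, $G$ can be chosen so that $G\to1$ as $T\to0$.*

A predictor normally has to be started from correctly unfolded samples. We avoid this by comparing an ambiguity with its own translates.

**Proposition 2 (Periodicity).** *Let $V\subset\mathcal B_K$ be a translation-invariant linear space that is closed under bounded, locally uniform limits. Let $\varepsilon<1/4$ and $b>0$. Suppose that, for every unit vector $v$ and every $u\in V$ with $\|u\|_\infty\le2b$,*
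$$|u(k)|\le2\varepsilon\ \text{ for all }k\in\Lambda\text{ with }k\cdot v<0\quad\Longrightarrow\quad|u(0)|<1-2\varepsilon.\tag{6}$$
*Then the label of every $\varepsilon$-ambiguity $f\in V$ with $\|f\|_\infty\le b$ is $n\Lambda$-periodic for some integer $n\ge1$.*

The averaging uses non-negative weights, so that it does not amplify the error in (3).

**Lemma 3.** *Let $n\ge1$ be an integer and $0<\delta\le1/(nT)$. There are weights $a_j\ge0$, $j\in\mathbb Z^d$, with $\sum_ja_j=1$ such that, for every $f\in\mathcal B_K$, the function*
$$p=\sum_ja_j\,f(\cdot+nTj)\tag{7}$$
*has spectrum in $\{\xi\in K:\operatorname{dist}(\xi,\frac{2\pi}{nT}\mathbb Z^d)\le\delta\}$. Furthermore, $\sum_{|nTj|>R}a_j\le C_1/(\delta R)$ for all $R>0$, where $C_1$ depends only on $d$.*

We now combine these statements. Let $K$ be curved, let $T$ be alias-free and non-resonant, and suppose that
$$\eta<\eta_0:=\frac{\lambda}{2(1+G)}.\tag{8}$$
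Then $\varepsilon<1/4$ and $2\varepsilon G<1-2\varepsilon$. By Lemma 2, condition (6) holds in $V=\mathcal B_K$ for *every* $b$. Hence any $\varepsilon$-ambiguity $f$ has an $n\Lambda$-periodic label $q$, for some $n$.

Since $K$ is compact and $T$ is non-resonant,
$$\Delta_n:=\operatorname{dist}\Big(K,\ \tfrac{2\pi}{nT}\mathbb Z^d\setminus\{0\}\Big)>0.$$
Apply Lemma 3 with $\delta<\Delta_n$. The average $p$ has spectrum in $\{\xi\in K:|\xi|\le\delta\}$, and periodicity gives $|p(k)-q(k)|\le\varepsilon$ on $\Lambda$. For neighboring lattice points $k,k'$, Bernstein's inequality yields
$$|q(k)-q(k')|\le2\varepsilon+\delta T\|f\|_\infty.$$
The right side is less than one for small $\delta$, so $q$ is constant. If $0\notin K$, then $p=0$ for small $\delta$, and so $q=0$. Together with Proposition 1, this proves our main result.

**Theorem 1 (Truly Unlimited Sampling Theorem).** *Let $K$ be curved, let $T$ be alias-free, and define $\eta_0$ by (8).*

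*(a) Suppose that $T$ is non-resonant and $\eta<\eta_0$. Then for every $g\in\mathcal B_K$, of any amplitude, every $\tilde g\in\mathcal B_K$ consistent with the samples (2) satisfies (4) for some $m\in\mathbb Z$. If $0\notin K$, then $m=0$.*

*(b) If $T$ is resonant, no positive noise level has this property. The worst-case error over $\mathcal B_K$, modulo constants, is then infinite for every bounded memoryless converter with noisy output.*

*Only countably many $T$ are resonant, and $\eta_0\to\lambda/4$ as $T\to0$. In particular, three bits per sample suffice for all sufficiently small non-resonant $T$.*

Neither the converter nor the recovery rule in Theorem 1 uses an amplitude bound. The amplitude enters the proof only through the period $n$ and the averaging scale $\delta$, and non-resonance excludes all periods at once.

### B. Finite Apertures and a Recovery Algorithm

To make the argument quantitative, assume that there are $c,\tau>0$ with
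$$\Delta_n\ge c\,n^{-\tau}\qquad\text{for all }n\ge1.\tag{9}$$
For the sphere $|\xi|=\Omega$, Liouville's inequality gives (9) whenever $(\Omega T/2\pi)^2$ is algebraic and is not a sum of $d$ rational squares.

Let $0<\eta<\eta_0$, let $\beta\ge3\lambda$ bound the amplitude, and put
$$b=\beta/\lambda,\qquad s=\log^2(b/\varepsilon),\qquad r=s^2/(2T).$$
We claim that, for $u\in\mathcal B_K$ with $\|u\|_\infty\le2b$ and for $k_0\in\Lambda\setminus\Lambda_r$,
$$|u(k)|\le2\varepsilon\ \text{ for all }k\in\Lambda\text{ with }|k|<|k_0|\quad\Longrightarrow\quad|u(k_0)|<1-2\varepsilon.\tag{10}$$
To see this, apply (5) to $u(k_0+\cdot)$ with $v=k_0/|k_0|$. If $k\cdot v\le-T$ and $|k|\le s$, then
$$|k_0+k|^2\le|k_0|^2-2T|k_0|+s^2<|k_0|^2,$$
so $|u(k_0+k)|\le2\varepsilon$. If $|k|>s$, then $w(k)|u(k_0+k)|\le2be^{-\sqrt s}=2\varepsilon$. Hence $|u(k_0)|\le2\varepsilon G<1-2\varepsilon$.

Thus the reset counts on $\Lambda_r$ determine all the others. Call an assignment of counts to a set of lattice points *feasible* if some $\tilde g\in\mathcal B_K$ with $\|\tilde g\|_\infty\le\beta$ has these counts there. Feasibility is a convex problem in $\tilde g$.

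> **Algorithm 1: Recovery from Noisy Modulo Samples**
>
> **Data:** $y_k$ for $k\in\Lambda_{R+R_0}$, the noise level $\eta$, and $\beta\ge\max\{\|g\|_\infty,3\lambda\}$.
>
> **Result:** The reset counts on $\Lambda_R$, up to a constant.
>
> 1. List the feasible assignments of integer counts in $[-b,b]$ to $\Lambda_r$.
> 2. For each assignment, visit the remaining points in order of increasing norm. At each point, append the count in $[-b,b]$ that keeps the assignment feasible. Discard the assignment if there is none.
> 3. Return any assignment that survives.

By (10), at most one count can be appended in Step 2. The true counts therefore survive. The next theorem shows that every survivor is correct.

**Theorem 2 (Finite Aperture).** *Let $K$ be curved, let $T$ be alias-free and satisfy (9), and let $0<\eta<\eta_0$. There is $C=C(K,T,c,\tau,\eta/\lambda)$ with the following property. Let $\beta\ge3\lambda$, $R>0$ and*
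$$R_0=\exp\big(C\log^{4d+1}(\beta/\lambda)\big).$$
*If $g,\tilde g\in\mathcal B_K$ have amplitude at most $\beta$ and are consistent with the same data on $\Lambda_{R+R_0}$, then $\tilde c_k-c_k$ is constant on $\Lambda_R$. The constant is zero if $0\notin K$.*

*Proof.* We have $\|f\|_\infty\le b$, and (3) holds on $\Lambda_{R+R_0}$. The label $q$ can show at most
$$N=\lceil2b+2\rceil^{\#\Lambda_r}\le\exp\big(C'\log^{4d+1}b\big)$$
patterns on translates of $\Lambda_r$. Assume $R_0\ge r+4NT$.

For each coordinate vector $e_l$, there are $0\le i<j\le N$ such that the label of
$$u=f(\cdot+jTe_l)-f(\cdot+iTe_l)$$
vanishes on $\Lambda_r$. This $u$ is a $2\varepsilon$-ambiguity on $\Lambda_{R+R_0-NT}$. By (10) and induction on $|k|$, its label vanishes on that whole set. With $n_l=j-i$, we obtain
$$q(k+n_lTe_l)=q(k),\qquad k\in\Lambda_{R+R_0/2}.$$
Let $n=n_1\cdots n_d\le N^d$. Moving along one coordinate at a time shows that $q(k+k')=q(k)$ whenever $k\in\Lambda_R$, $k'\in n\Lambda$ and $|k'|\le R_0/2$.

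Now apply Lemma 3 with
$$\delta=\min\Big\{\frac{c}{2n^\tau},\ \frac1{nT},\ \frac1{8Tb}\Big\}.$$
If $0\notin K$, also require $\delta\le\operatorname{dist}(0,K)/2$. For $k\in\Lambda_R$,
$$|p(k)-q(k)|\le\varepsilon+(2b+1)\frac{2C_1}{\delta R_0}\le\varepsilon+\frac18,$$
provided that $R_0\ge16C_1(2b+1)/\delta$. Both requirements on $R_0$ hold when $C$ is large enough.

The spectrum of $p$ lies in $|\xi|\le\delta$. Hence the labels of neighboring points of $\Lambda_R$ differ by at most $2\varepsilon+\frac14+\frac18<1$, and $q$ is constant there. If $0\notin K$, then $p=0$ and so $q=0$. ∎

Algorithm 1 makes at most $\exp(O(\log^{4d+1}(\beta/\lambda)))$ feasibility tests per sample. We do not claim that it is practical.

### C. A Demonstration with Three Bits

For the planar Helmholtz equation, the spacing and the noise level can be made explicit.

**Corollary 1.** *Suppose that $\Omega T\le1/7$ and that $(\Omega T/2\pi)^2$ is not a sum of two rational squares. If two bounded real solutions of $\Delta g+\Omega^2g=0$ on $\mathbb R^2$ have the same uniformly quantized three-bit modulo samples on $T\mathbb Z^2$, then they have the same reset counts. In particular, they differ by at most $\lambda/4$ at every sample.*

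*Proof.* Let $V$ be the space of bounded real solutions. For $u\in V$ and a unit vector $v$, put $A=\sup_{x\cdot v\le0}|u(x)|$.

On this half-plane, Bernstein's inequality along lines orthogonal to $v$ bounds the first two tangential derivatives by $\Omega A$ and $\Omega^2A$. The equation then gives $|\partial_v^2u|\le2\Omega^2A$. Landau's inequality on a half-line, $\|\phi'\|_\infty^2\le4\|\phi\|_\infty\|\phi''\|_\infty$, gives $|\partial_vu|\le2\sqrt2\,\Omega A$. Hence $|\nabla u|\le3\Omega A$ on the half-plane.

Every $x$ with $x\cdot v<0$ lies in a lattice square with a vertex $k$ satisfying $k\cdot v<0$. Therefore
$$A\le\sup_{k\in\Lambda,\ k\cdot v<0}|u(k)|+3\sqrt2\,\Omega TA.$$
Since $(1-3\sqrt2/7)^{-1}<3$, condition (6) holds with $\varepsilon=1/8$ for every $b$. The spacing is non-resonant and $0$ is not in the spectrum, so the argument preceding Theorem 1 gives $q=0$. ∎

For example, a spacing of $\sqrt3/80$ wavelengths is truly unlimited with three bits. The finer spacing of $1/50$ of a wavelength is resonant, and it is not truly unlimited with any number of bits.

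### D. Bandlimited Signals

We return to $d=1$ and $K=[-\pi,\pi]$. Here the prediction gain depends on the amplitude, but Markov's inequality keeps the dependence logarithmic.

**Lemma 4.** *For each $0<\varepsilon<1/4$ there is $c_\varepsilon>0$ such that (6) holds in $\mathcal B_{[-\pi,\pi]}$ whenever $b\ge3$ and $T\le c_\varepsilon/\log b$.*

We call $g$ **asynchronous** with the clock if
$$\lim_{L\to\infty}\frac1{2L}\int_{-L}^Lg(t)e^{-i\omega t}\,dt=0\qquad\text{for all }\omega\in\tfrac{2\pi}T\mathbb Q\setminus\{0\}.$$
Every bounded $g$ is asynchronous for almost every $T$. Indeed, by Plancherel's theorem, the squared $L^2(d\omega)$ norm of this average is $O(1/L)$. The average therefore tends to zero for almost every $\omega$ along $L=j^2$, and intermediate values of $L$ change it by $O(1/j)$.

**Theorem 3.** *Fix $0<\eta<\lambda/4$. There is $c'=c'(\eta/\lambda)>0$ with the following property. Let $\beta\ge3\lambda$ and $T\le c'/\log(\beta/\lambda)$. If $g,\tilde g\in\mathcal B_{[-\pi,\pi]}$ have amplitude at most $\beta$ and are consistent with the same data on $T\mathbb Z$, then $\tilde c_k-c_k$ is periodic. Moreover, (4) holds in each of the following cases.*

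*(a) Both $g$ and $\tilde g$ are asynchronous.*

*(b) Both are also consistent, at noise level $\eta$, with the same data on a second grid $T'\mathbb Z$, where $T'/T$ is irrational and $T'$ may be arbitrarily large.*

*Proof.* Put $b=\beta/\lambda$. By Lemma 4 and Proposition 2, the label $q$ has a period $nT$.

(a) A subsequence of the averages $\frac1{2J}\sum_{j=-J}^{J-1}f(\cdot+nTj)$ converges locally uniformly to an $nT$-periodic function $p$, with $|p-q|\le\varepsilon$ on $T\mathbb Z$. Since $f$ is asynchronous, all Fourier coefficients of $p$ at non-zero frequencies vanish. So $p$ is constant, and hence so is $q$.

(b) For every integer $j$, the function $f(\cdot+nTj)-f$ is bounded by $2\varepsilon$ on $T\mathbb Z$. By Bernstein's inequality, it is bounded by $2\varepsilon/(1-\pi T/2)$ on $\mathbb R$. Let $x,x'\in T\mathbb Z\cup T'\mathbb Z$ be such that $x-x'$ is within $\delta$ of $nT\mathbb Z$. Then
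$$|q(x)-q(x')|\le2\varepsilon+\frac{2\varepsilon}{1-\pi T/2}+\pi b\delta.$$
This is less than one if $c'$ and $\delta$ are small. Since $T'\mathbb Z$ is dense modulo $nT$, any two sampling points are joined by a chain of such pairs. Hence $q$ is constant. ∎

The usual counting argument, recalled in Appendix G, shows that the logarithmic order cannot be improved in either case.

## IV. Conclusions

For bounded fields with a curved spectrum, a self-reset ADC of fixed precision on a fixed alias-free lattice is truly unlimited exactly when the lattice is non-resonant. When it is not truly unlimited, neither is any other bounded memoryless converter.

The result has limits. It assumes exact knowledge of the spectrum and of the sensor positions, and for a sphere the resonant spacings are dense. The aperture in Theorem 2 is very large, and we do not know whether a polylogarithmic aperture or an efficient decoder is possible. We also do not know whether the limiting noise level $\lambda/4$ is optimal. Finally, the light cone of the non-dispersive wave equation contains lines and is not covered.

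## Appendix (Proofs)

### A. Proof of Proposition 1

Let $0\ne\xi\in K$ satisfy $nT\xi\in2\pi\mathbb Z^d$, and put $g_a(x)=a\cos(\xi\cdot x)$. The sequence $\Phi(g_a(k))$ is $n\Lambda$-periodic, so it is described by a vector in a fixed bounded subset of $\mathbb R^{n^d}$. Given $M>0$, two of the amplitudes $a=M,2M,3M,\dots$ give vectors that differ by at most $\eta$ in every entry.

Some coordinate of $\xi$ satisfies $0<|\xi_l|T<\pi$. The difference of the two signals therefore has oscillation at least $M(1-\cos\xi_lT)$ on $\Lambda$. ∎

### B. Proof of Lemma 1

The proof is a Weierstrass division in the direction $v$.

*Step 1: An equation for $g$.* Since $g$ is bounded, $\hat g$ is a distribution of order at most $d+1$. A compactly supported distribution of that order annihilates every smooth function whose derivatives up to order $d+1$ vanish on its support [13, Theorem 2.3.3]. After replacing $P$ by $P^{d+2}$, we thus have
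$$\langle\hat g,PA\rangle=0\quad\text{for every }A\text{ that is smooth near }K.\tag{11}$$

Write $v=Oe_d$ with $O$ orthogonal, and use coordinates $\xi=O(\zeta,t)$ with $\zeta\in\mathbb R^{d-1}$. Since the orthogonal group is compact, it suffices to prove the estimate uniformly for $O$ near a fixed $O_0$. Let $K'$ be the projection of $O_0^{-1}K$ onto the $\zeta$-coordinates.

*Step 2: Local division.* Fix $\zeta_0\in K'$. Because $K$ is curved, $t\mapsto P(O_0(\zeta_0,t))$ is a non-zero entire function. Only finitely many real $t$ therefore satisfy $O_0(\zeta_0,t)\in K$. Surround them by disjoint closed discs of radius less than $\min(1,\delta/2)$ whose boundaries contain no zero of this function, and let $D$ be their union.

For $O$ near $O_0$ and $\zeta$ in a small complex neighborhood $U$ of $\zeta_0$, the following hold.

- The function $t\mapsto P(O(\zeta,t))$ has no zero on $\partial D$. It has a fixed number of zeros $t_1,\dots,t_m$ in $D$, counted with multiplicity.
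- If $\zeta$ and $t$ are real and $O(\zeta,t)\in K$, then $t\in\operatorname{int}D$.
- For $t\in D$, the point $O(\zeta,t)\in\mathbb C^d$ is within $\delta$ of $K$.

Put $\sigma=1/(\Omega+1)$ and $E(t)=e^{-i\sigma t}$, which is injective near $D$. Let $W(X)=\prod_l(X-E(t_l))$. Its coefficients are polynomials in the power sums $\sum_lE(t_l)^j$. By the argument principle, they are continuous in $(O,\zeta)$ and holomorphic in $\zeta$.

With $F(t)=e^{iz\cdot O(\zeta,t)}$, define $b_j=b_j(\zeta;O,z)$ by
$$\sum_{j=0}^{m-1}b_jX^j=\frac1{2\pi i}\oint_{\partial D}\frac{W(E(t'))-W(X)}{E(t')-X}\,\frac{F(t')E'(t')}{W(E(t'))}\,dt'.$$
After shrinking the neighborhoods, $W\circ E$ is bounded away from zero on $\partial D$. The $b_j$ are then holomorphic in $\zeta\in U$, and the third property gives
$$|b_j|\le C\,\Gamma(z),\qquad\Gamma(z):=e^{h_K(\operatorname{Im}z)+\delta|z|}.\tag{12}$$

For $t\in\operatorname{int}D$, Cauchy's formula gives
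$$F(t)-\sum_jb_jE(t)^j=\frac{W(E(t))}{2\pi i}\oint_{\partial D}\frac{F(t')E'(t')\,dt'}{(E(t')-E(t))\,W(E(t'))}.\tag{13}$$
The functions $W(E(t))$ and $P(O(\zeta,t))$ have the same zeros in $D$, with the same multiplicities. Their quotient is holomorphic in $t$, and Cauchy's formula on $\partial D$ shows that it is jointly holomorphic in $(\zeta,t)$. So (13) is a holomorphic multiple of $P$ on $U\times\operatorname{int}D$.

*Step 3: Patching.* Cover $K'$ by finitely many such neighborhoods $U_\mu$. Choose cutoffs $\chi_\mu$ of Gevrey order $3/2$, compactly supported in $U_\mu\cap\mathbb R^{d-1}$, whose sum is one near $K'$ [13, Section 1.4]. For $O$ near $O_0$, the sum is also one near the projection of $O^{-1}K$.

By (12) and Cauchy's estimates,
$$|\partial^\alpha(\chi_\mu b_{\mu,j})|\le C^{1+|\alpha|}(\alpha!)^{3/2}\,\Gamma(z).$$
Integrating by parts and optimizing the number of derivatives, we obtain
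$$\chi_\mu(\zeta)b_{\mu,j}(\zeta)=\int\kappa_{\mu,j}(x')e^{ix'\cdot\zeta}\,dx',\qquad|\kappa_{\mu,j}(x')|\le C\,\Gamma(z)\,e^{-c|x'|^{2/3}}.$$

By (13), in a neighborhood of $K$,
$$e^{iz\cdot\xi}=\sum_{\mu,j}\chi_\mu(\zeta)\,b_{\mu,j}(\zeta)\,e^{-i\sigma jt}+P(\xi)A(\xi)$$
with $A$ smooth. Pairing with $(2\pi)^{-d}\hat g$ and using (11) gives
$$g(z)=\sum_{\mu,j}\int\kappa_{\mu,j}(x')\,g\big(O(x',-\sigma j)\big)\,dx'.$$
The points $O(x',-\sigma j)$ lie in the half-space $x\cdot v\le0$. At these points $|g|\le\|g\|_v\,e^{\sqrt{|x'|}+\sqrt{\sigma j}}$, and the lemma follows. ∎

### C. Proof of Lemma 2

Let $S$ denote the supremum in (5). We prove the stronger bound $\|g\|_v\le GS$. Since $w(x+x')\ge w(x)w(x')$,
$$w(x)\,\|g(x+\cdot)\|_v\le\|g\|_v\qquad\text{whenever }x\cdot v\le0.\tag{14}$$

*Small $T$.* Lemma 1 and Cauchy's estimate give $|\nabla g(0)|\le\kappa\|g\|_v$ with $\kappa=\kappa(K)$. By (14), $w(x)|\nabla g(x)|\le\kappa\|g\|_v$ throughout the half-space.

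Every point $x$ of the half-space is within $\rho=(1+\sqrt d)T$ of some $k\in\Lambda$ with $k\cdot v\le-T$. Integrating along the segment from $k$ to $x$ gives
$$\|g\|_v\le e^{\sqrt\rho}\big(S+\kappa\rho\|g\|_v\big).$$
For small $T$ we may thus take $G=e^{\sqrt\rho}/(1-\kappa\rho e^{\sqrt\rho})$, which tends to one.

*Arbitrary alias-free $T$.* Suppose that no $G$ exists. Then there are $g_n$ and $v_n$ with $\|g_n\|_{v_n}=1$ and $S_n\to0$. Choose $x_n$ with $x_n\cdot v_n\le0$ and $w(x_n)|g_n(x_n)|\ge1/2$, and put $u_n=w(x_n)g_n(x_n+\cdot)$. Then $|u_n(0)|\ge1/2$, $\|u_n\|_{v_n}\le1$, and
$$|u_n(x)|\le S_n/w(x)\qquad\text{for }x\in\Lambda-x_n\text{ with }x\cdot v_n\le-T.$$

By Lemma 1 and Montel's theorem, we may pass to a subsequence along which $u_n\to u$ locally uniformly in $\mathbb C^d$, $v_n\to v$, and $-x_n\to a$ modulo $\Lambda$. The entire function $u$ satisfies $u(0)\ne0$ and
$$|u(z)|\le C_\delta\,e^{h_K(\operatorname{Im}z)+\delta|z|}\qquad\text{for every }\delta>0.$$
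It vanishes at all $x\in a+\Lambda$ with $x\cdot v<-T$. This set contains a lattice orthant $\{a'+T(\pm j_1,\dots,\pm j_d):j_l=0,1,2,\dots\}$, for a suitable point $a'$ and suitable fixed signs.

Carlson's theorem [14, Chapter 9] states that an entire function of exponential type is identically zero if it vanishes at the non-negative integers and is $O(e^{c|z|})$ on the imaginary axis for some $c<\pi$. Since $T$ is alias-free, $T(h_K(e_l)+\delta)<\pi$ for all $l$ when $\delta$ is small. Applying Carlson's theorem in one variable at a time gives $u\equiv0$, a contradiction. ∎

### D. Proof of Proposition 2

Let $\mathcal U$ be the set of $2\varepsilon$-ambiguities $u\in V$ with $\|u\|_\infty\le2b$. We claim that there is $r$ such that any label of an element of $\mathcal U$ that vanishes on $\Lambda_r$ vanishes everywhere.

Otherwise there are $u_j\in\mathcal U$ whose labels are non-zero at points $k_j$ of minimal norm, with $|k_j|\to\infty$. Along a subsequence, $k_j/|k_j|\to v$ and $u_j(k_j+\cdot)\to u\in V$ locally uniformly. If $k\in\Lambda$ and $k\cdot v<0$, then $|k_j+k|<|k_j|$ for large $j$, so $|u(k)|\le2\varepsilon$. But $|u(0)|\ge1-2\varepsilon$, which contradicts (6).

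Now let $f$ have label $q$, and fix a coordinate vector $e_l$. Since $q$ takes finitely many values, there are $i<j$ such that $q(\cdot+iTe_l)$ and $q(\cdot+jTe_l)$ agree on $\Lambda_r$. Their difference is the label of $f(\cdot+jTe_l)-f(\cdot+iTe_l)\in\mathcal U$, so they agree everywhere. Thus $q$ has a period $n_lTe_l$ with $n_l=j-i$, and we take $n=n_1\cdots n_d$. ∎

### E. Proof of Lemma 3

Fix a Schwartz function $\phi\ge0$ with $\hat\phi(0)=1$ and $\hat\phi$ supported in the unit ball. Put $\theta=\delta nT\le1$ and $a_j=\theta^d\phi(\theta j)$. By Poisson summation, the Fourier multiplier of (7) is
$$\sum_ja_je^{inTj\cdot\xi}=\sum_{l\in\mathbb Z^d}\hat\phi\Big(\frac{2\pi l-nT\xi}{\theta}\Big).$$
It is smooth, equals one at $\xi=0$, and is supported within $\delta$ of $\frac{2\pi}{nT}\mathbb Z^d$.

The Riemann sums $\sum_ja_j|\theta j|$ are bounded by a constant $C_1$ for $\theta\le1$. Since $|nTj|>R$ means $|\theta j|>\delta R$, the tail bound follows. ∎

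### F. Proof of Lemma 4

By symmetry, take $v=1$. Let $0<\gamma<1$, $N=\lceil\log_2(2b/\gamma)\rceil$ and $L=N/(\pi e)$. Let $Q$ be the Taylor polynomial of $u$ of degree $N-1$ at $-L/2$. By Bernstein's inequality, on $[-L,0]$,
$$|u-Q|\le2b\,\frac{(\pi L/2)^N}{N!}\le2b\,2^{-N}\le\gamma.$$

Put $A=\max_{[-L,0]}|Q|$. Markov's inequality gives $|Q'|\le2N^2A/L=2\pi eNA$ on this interval. Suppose that $2\pi eNT\le\gamma$. Then $T\le L$, and every point of $[-L,0]$ is within $T$ of a lattice point in $[-L,-T]$. Hence $A\le2\varepsilon+\gamma+\gamma A$, and
$$|u(0)|\le\gamma+\frac{2\varepsilon+\gamma}{1-\gamma}.$$
Since $\varepsilon<1/4$, this is less than $1-2\varepsilon$ for a small $\gamma=\gamma(\varepsilon)$. As $N=O_\varepsilon(\log b)$, the condition $2\pi eNT\le\gamma$ holds for $T\le c_\varepsilon/\log b$. ∎

### G. Optimality of the Order in Theorem 3

Choose a real Schwartz function $\psi\in\mathcal B_{[-\pi,\pi]}$ with $\psi(0)=1$ and $\psi(2j)=0$ for all integers $j\ne0$. Put $C_\psi=\sup_t\sum_j|\psi(t-2j)|$ and $M=\lfloor(b/2C_\psi)^{1/2}\rfloor$. Consider the $(M+1)^J$ functions
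$$\sum_{j=1}^Ja_j\psi(t-2j),\qquad a_j\in\{0,M,2M,\dots,M^2\}.$$
For large $J$, all of them are bounded by $\varepsilon/2$ outside $[-J,3J]$.

One or two grids of total rate $\varrho$ have at most $4J\varrho+2$ points in this interval. Suppose that $4\varrho\log\lceil1/\varepsilon\rceil<\log(M+1)$. For large $J$, two of the functions then agree modulo one, to within $\varepsilon$, at all of these points. Their difference $f$ is an $\varepsilon$-ambiguity on the grids, with $M\le\|f\|_\infty\le b/2$.

The signals $0$ and $2\lambda f$ are asynchronous, have amplitude at most $\beta$, and are consistent with the same data. Their difference decays at infinity and reaches at least $2\lambda M$. A total rate of order $\log(\beta/\lambda)$ is therefore necessary. ∎

## References

[1] A. Bhandari, F. Krahmer and R. Raskar, "On unlimited sampling," *Proc. SampTA*, 2017; arXiv:1707.06340.

[2] A. Bhandari, F. Krahmer and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:1905.03901.

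[3] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, vol. 26, 2019; arXiv:1903.12289.

[4] W. Yan, Z. Li, L. Gan, H. Liu and G. Li, "Difference-based recovery for modulo sampling: Tightened bounds and robustness guarantees," arXiv:2509.12971, 2025.

[5] O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer and G. W. Wornell, "A modulo-based architecture for analog-to-digital conversion," *IEEE J. Sel. Topics Signal Process.*, vol. 12, 2018; arXiv:1806.08968.

[6] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425, 2026.

[7] S. Fernández-Menduiña, F. Krahmer, G. Leus and A. Bhandari, "Computational array signal processing via modulo non-linearities," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[8] G. Szegő, "Über Potenzreihen mit endlich vielen verschiedenen Koeffizienten," *Sitzungsber. Preuss. Akad. Wiss.*, 1922.

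[9] A. Borichev, M. Sodin and B. Weiss, "Spectra of stationary processes on $\mathbb Z$," arXiv:1701.03407, 2017.

[10] R. Lachièze-Rey, "Maximal rigidity of random measure and uniqueness pairs: Stealthy processes, quasicrystals and periodicity," arXiv:2512.10686, 2025.

[11] M. Boyle and D. Lind, "Expansive subdynamics," *Trans. Amer. Math. Soc.*, vol. 349, pp. 55–102, 1997.

[12] C. S. Güntürk, "One-bit sigma-delta quantization with exponential accuracy," *Comm. Pure Appl. Math.*, vol. 56, pp. 1608–1630, 2003.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.

[14] R. P. Boas, *Entire Functions*. Academic Press, 1954.
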